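# A SHORT PROOF OF THE NEARLY UNIVARIATE RATE FOR COVARIANCE FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariance function has two arguments, but it can be estimated almost as accurately as a function of one. For $n$ curves of smoothness $\alpha>1$, each observed with noise at $m$ random locations, Cai, Li and Yuan show that a tensor product smoothing spline has integrated squared error of order $(\log n/(mn))^{2\alpha/(2\alpha+1)}+1/n$. We give a short, self-contained proof of this theorem. After conditioning on the curves, it needs only a Fourier expansion, the Cauchy–Schwarz inequality and a count of overlapping pairs. The proof covers every $\alpha>1/2$ and every sampling frequency, and it requires only two moments of the measurement errors.

**Keywords and phrases:** Covariance function, functional data analysis, method of regularization, rate of convergence, tensor product space, U-statistic.

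## 1. Introduction

Many procedures in functional data analysis begin with an estimate of the covariance function; see Ramsay and Silverman [2005]. When the curves are seen only through a few noisy measurements, this estimate has to pool information across subjects.

Let $X$ be a square-integrable process on $\mathcal T=[0,1]$, with mean $\mu_0$ and covariance function $C_0(s,t)=\operatorname{Cov}(X(s),X(t))$. The data are

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

together with the locations $T_{ij}$. The $X_i$ are independent copies of $X$. The errors are independent and centered, with variance $\sigma_0^2$. Curves, locations and errors are mutually independent. Limits are taken as $n\to\infty$, and $m\ge2$ may depend on $n$ in any way.

Local smoothers for this model were studied by Hall et al. [2006] and Zhang and Wang [2016], and minimax rates over general bivariate classes by Yan and Yao [2026]. Cai and Yuan [2010] observed that smooth sample paths place $C_0$ in a tensor product space, where regularization attains a nearly univariate rate. Later work treats multidimensional domains [Wang et al., 2022], the sphere [Caponera et al., 2022], general least squares estimators [Terada and Yara, 2026] and spectral regularization [Gupta and Sriperumbudur, 2026]. The main theorem of Cai et al. [2026], their Theorem 2, gives the rate

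$$\Big(\frac{\log n}{mn}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac1n \tag{1.2}$$

for the Sobolev smoothing spline under the independent design.

In this paper, we prove that theorem by an elementary argument. The obstacle is that products of measurements on the same curve are all dependent. Given the curves, however, the $nm$ measurements are independent, so two products can be correlated only if they share a measurement. An average of such products therefore has conditional variance of order $1/(nm)$. We expand the estimation error in complex exponentials, which have modulus one, and this single variance bound then controls both the noise and the random design. The randomness of the curves enters through their ordinary sample covariance, which contributes the term $1/n$.

Section 2 defines the estimator. Section 3 states the results and compares the argument with earlier ones, and Section 4 concludes. Complete proofs follow in the Supplementary Material, which is included below.

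## 2. Methodology

We use the function space and the estimator of Cai et al. [2026] without change.

### 2.1 Covariance Function and Tensor Product Spaces

Fix $\alpha>1/2$. Let $\mathcal W=\mathcal W_2^\alpha(\mathcal T)$ be the Sobolev space of order $\alpha$, defined by interpolation when $\alpha$ is not an integer. Any of its equivalent Hilbert norms may be used. Let $\mathcal H=\mathcal W\otimes\mathcal W$ be the Hilbert tensor product, with $(u\otimes u')(s,t)=u(s)u'(t)$. Both spaces embed continuously in the continuous functions. We impose two conditions on $X$:

(a) $X\in\mathcal W$ almost surely, and $\mathbb E\|X\|_{\mathcal W}^2\le M_0$;

(b) $\mathbb EX^4(t)\le c_0[\mathbb EX^2(t)]^2$ for all $t\in\mathcal T$.

They are used only through the following consequences, the first of which is due to Cai and Yuan [2010].

**Proposition 1.** *Under (a) and (b), $C_0\in\mathcal H$ with $\|C_0\|_{\mathcal H}\le M_0$, and $\mathbb E\|X\|_2^4<\infty$.*

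### 2.2 Regularization Estimator

As in Cai et al. [2026], let $\hat\mu$ be an estimator of $\mu_0$ built from an independent auxiliary sample. For $j\ne k$, put

$$Z_{ijk}=(Y_{ij}-\hat\mu(T_{ij}))(Y_{ik}-\hat\mu(T_{ik})).$$

For an array $g=(g_{ijk})$, write

$$P_ng=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}g_{ijk}.$$

A function $f$ on $\mathcal T^2$ is identified with the array $f(T_{ij},T_{ik})$. For $\lambda>0$, the estimator is

$$\hat C_\lambda=\operatorname*{arg\,min}_{C\in\mathcal H}\big\{P_n(Z-C)^2+\lambda\|C\|_{\mathcal H}^2\big\}. \tag{2.3}$$

The criterion is continuous and strongly convex, so the minimizer exists and is unique.

## 3. Rates of Convergence

### 3.1 Upper Bounds

**Assumption 1 (Independent Design).** The $T_{ij}$ are independent with a common density $p$ satisfying $0<p_0\le p\le p_1<\infty$ on $\mathcal T$.

**Theorem 1 (Upper Bound under Independent Design).** *Let $\alpha>1/2$, and suppose that (a), (b) and Assumption 1 hold. Put $r=(\log n/(mn))^{2\alpha/(2\alpha+1)}$. If $\lambda\asymp r$ and*

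$$\|\hat\mu-\mu_0\|_2^4=O_p(r+n^{-1}), \tag{3.4}$$

*then*

$$\|\hat C_\lambda-C_0\|_2^2=O_p(r+n^{-1}). \tag{3.5}$$

**Remark 1.** Theorem 2 of Cai et al. [2026] is a special case. It assumes in addition that $\alpha>1$, that $\mathbb E\varepsilon_{ij}^4<\infty$, and that

$$\mathbb E\Big(\int Xf\Big)^4\le c_0\Big[\mathbb E\Big(\int Xf\Big)^2\Big]^2\quad\text{for all } f\in L_2(\mathcal T). \tag{3.6}$$

It also requires $\|\hat\mu-\mu_0\|_2^2=O_p(r+n^{-1})$, which implies (3.4).

Gupta and Sriperumbudur [2026] found that the logarithm can be removed when $m$ grows. One more paragraph of proof gives a result of this kind in the present setting. It is not needed for Theorem 1.

**Theorem 2 (Refined Upper Bound).** *Theorem 1 remains true with $r$ replaced throughout by*

$$r'=\Big(\frac1{nm}+\frac{\log n}{nm^2}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

For $m\gtrsim\log n$, the resulting rate has the order of the minimax lower bound $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$ in Theorem 4 of Cai et al. [2026].

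### 3.2 Discussion

**Earlier Proofs.** Rates of the form (1.2) have been obtained in three ways.

1. *Linearization.* Cai and Yuan [2010] and Caponera et al. [2022] pass through a population minimizer and a linearized estimator. They control the resulting errors in a scale of intermediate norms.
2. *Empirical processes.* Wang et al. [2022] and Terada and Yara [2026] cover nonlinear estimators, at the cost of tail conditions and further logarithms. The latter paper develops a Talagrand inequality for sums of U-statistics.
3. *Operator methods.* Gupta and Sriperumbudur [2026] analyze spectral functions of empirical integral operators under eigenvalue and source conditions. Their results cover many more regularization schemes than ours.

The proof of Cai et al. [2026] is in a supplement that was not available to us, so our comparison is with these works.

Three choices shorten the argument. Testing the first-order condition against the error itself removes the intermediate estimators and all operator inverses, and it bounds the bias in one line. Conditioning before taking any moment removes the mixed fourth moments of $X$, their case analysis by coinciding indices, and condition (3.6). Using exponentials removes the need for any information on the eigenvalues or eigenfunctions of the kernel. The only tail bound used is Markov's inequality.

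**Sources of the Ingredients.** The individual tools are classical, and the contribution is their combination. The variance bound in Lemma 1 and the decomposition used for Theorem 2 are due to Hoeffding [1948]. The reflection in Lemma 2 is that of Hestenes [1941]. Weighted Cauchy–Schwarz bounds on basis coefficients are standard in the theory of penalized estimation [Cox and O'Sullivan, 1990, Gu, 2002], and sums like $D$ in Lemma 2 appear in Lin [2000]. Terada and Yara [2026] also use a conditioning argument for the within-curve U-statistics.

## 4. Conclusion and Discussion

The proof separates the sources of error. The penalty contributes $\lambda$. Discrete noisy sampling contributes $D/(nm)$, where $D$ is an effective number of Fourier coefficients. The sample of curves contributes $1/n$, and the estimated mean contributes $\|\hat\mu-\mu_0\|_2^4$. Smoothness of the sample paths matters only because it implies $C_0\in\mathcal H$.

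The results of Cai et al. [2026] on the common design, on lower bounds and on cross-validation are separate theorems. They are neither used nor reproved here.

## Supplementary Material

Let $\rho$ be the measure $p(s)p(t)\,ds\,dt$. We write $\|\cdot\|$ for the norm of $L_2(\rho)$, or of $L_2(p(t)\,dt)$ for functions of one variable. By Assumption 1, it is equivalent to $\|\cdot\|_2$. Put

$$N=nm,\qquad \|f\|_\lambda^2=\|f\|^2+\lambda\|f\|_{\mathcal H}^2.$$

The letter $c$ denotes constants that do not depend on $n$, $m$ or $\lambda$. Since $\lambda\to0$, we assume $\lambda\le1$.

Let $\mathbb E_*$ denote expectation given $X_1,\dots,X_n$ and $\hat\mu$. Under this conditioning, the $N$ pairs $\xi_{ij}=(T_{ij},\varepsilon_{ij})$ remain independent and keep their distributions.

### S1. Auxiliary Results

**Proof of Proposition 1.** Let $U=X-\mu_0$. Then $\mathbb E\|U\otimes U\|_{\mathcal H}=\mathbb E\|U\|_{\mathcal W}^2\le M_0$. Hence $\mathbb E(U\otimes U)$ exists in $\mathcal H$ and has norm at most $M_0$. It equals $C_0$ because point evaluations are continuous. Also,

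$$\mathbb E\|X\|_2^4\le\int\mathbb EX^4(t)\,dt\le c_0\sup_t[\mathbb EX^2(t)]^2\le cM_0^2.\qquad\square$$

**Lemma 1.** *Suppose that, given the curves and $\hat\mu$, each $g_{ijk}$ is a square-integrable complex function of $(\xi_{ij},\xi_{ik})$. Then*

$$\mathbb E_*|P_n(g-\mathbb E_*g)|^2\le\frac4N\,\mathbb E_*P_n|g|^2.$$

*Proof.* Two entries are conditionally independent unless they share one of the $\xi_{ij}$. Each entry shares one with $m(m-1)-(m-2)(m-3)\le4(m-1)$ entries, itself included. Bound each of these covariances by the mean of the two second moments. The variance of $\sum g_{ijk}$ is then at most $4(m-1)\sum\mathbb E_*|g_{ijk}|^2$. Divide by $[nm(m-1)]^2$. $\square$

For $\nu=(a,b)\in\mathbb Z^2$, define

$$e_\nu(s,t)=e^{\mathrm i\pi(as+bt)},\qquad w_\nu=1+\lambda(1+|a|)^{2\alpha}(1+|b|)^{2\alpha}.$$

Put $D=\sum_\nu w_\nu^{-1}$ and $J=\lambda^{-1/(2\alpha)}$.

**Lemma 2.** *(i) Every $f\in\mathcal H$ has an expansion $f=\sum_\nu f_\nu e_\nu$ on $\mathcal T^2$ with $\sum_\nu|f_\nu|<\infty$ and $\sum_\nu w_\nu|f_\nu|^2\le c\|f\|_\lambda^2$.*

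*(ii) $D\le cJ\log(eJ)$, and $\sum_aw_{(a,b)}^{-1}\le cJ$ for every $b$.*

*Proof.* (i) Let $q=\lceil\alpha\rceil$, and solve the Vandermonde system $\sum_{l=1}^q\beta_l(-1/l)^d=1$ for $0\le d<q$. Extend a function $u$ on $[0,1]$ by

$$u(-t)=\sum_l\beta_lu(t/l),\qquad u(1+t)=\sum_l\beta_lu(1-t/l),\qquad 0<t\le1.$$

For $u\in\mathcal W_2^q$, the derivatives of order less than $q$ match at $0$ and $1$. Multiply by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1/2,3/2)$. Let $Fu$ be the sequence of Fourier coefficients of the result on that interval. Then

$$\sum_a(1+|a|)^{2\theta}|(Fu)_a|^2\le c\|u\|^2_{\mathcal W_2^\theta}$$

holds for $\theta=0$ and $\theta=q$ by Parseval's identity, and hence for $\theta=\alpha$ by interpolation.

Tensor products of bounded Hilbert space operators are bounded. So $(f_\nu)=(F\otimes F)f$ satisfies

$$\sum_\nu|f_\nu|^2\le c\|f\|^2,\qquad \sum_\nu(1+|a|)^{2\alpha}(1+|b|)^{2\alpha}|f_\nu|^2\le c\|f\|_{\mathcal H}^2.$$

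These give the weighted bound. Since $2\alpha>1$, the second also gives $\sum|f_\nu|\le c\|f\|_{\mathcal H}$. The expansion holds for finite sums of products $u\otimes u'$, and so by density for all $f\in\mathcal H$.

(ii) Let $G(x)=\sum_{l\ge1}[1+(l/x)^{2\alpha}]^{-1}$. Comparison with an integral gives $G(x)\le cx$, and dropping the $1$ gives $G(x)\le cx^{2\alpha}$. Thus $\sum_aw_{(a,b)}^{-1}\le2G(J)\le cJ$, and

$$D\le4\sum_{l\ge1}G(J/l)\le c\sum_{l\le J}\frac Jl+c\sum_{l>J}\Big(\frac Jl\Big)^{2\alpha}\le cJ\log(eJ).\qquad\square$$

### S2. Proof of Theorem 1

Let $R=Z-C_0$ be the array of residuals. Put $V_i=X_i-\hat\mu$ and $\bar C=n^{-1}\sum_iV_i\otimes V_i$. For continuous $f$ on $\mathcal T^2$, define

$$S(f)=P_n(Rf)-\int(\bar C-C_0)f\,d\rho,\qquad Q(f)=P_nf-\int f\,d\rho.$$

For each realization, $S$ and $Q$ are linear and continuous in the supremum norm.

**Step 1: A deterministic inequality.** Let $h=\hat C_\lambda-C_0$. The derivative of the criterion (2.3) at $\hat C_\lambda$ in the direction $h$ vanishes, so $P_n[(R-h)h]=\lambda\langle C_0+h,h\rangle_{\mathcal H}$. Equivalently,

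$$\|h\|_\lambda^2=S(h)-Q(h^2)+\int(\bar C-C_0)h\,d\rho-\lambda\langle C_0,h\rangle_{\mathcal H}. \tag{S.1}$$

Set

$$A^2=\sum_\nu\frac{|S(e_\nu)|^2}{w_\nu},\qquad B^2=\sum_{\nu,\nu'}\frac{|Q(e_\nu e_{\nu'})|^2}{w_\nu w_{\nu'}}.$$

By Lemma 2(i), $h=\sum h_\nu e_\nu$ and $h^2=\sum h_\nu h_{\nu'}e_\nu e_{\nu'}$, and both series converge uniformly. The Cauchy–Schwarz inequality gives

$$|S(h)|\le cA\|h\|_\lambda,\qquad |Q(h^2)|\le cB\|h\|_\lambda^2.$$

The last two terms of (S.1) total at most $(\|\bar C-C_0\|+\sqrt\lambda M_0)\|h\|_\lambda$. Hence

$$(1-cB)\,\|h\|_\lambda\le cA+\|\bar C-C_0\|+\sqrt\lambda\,M_0. \tag{S.2}$$

**Step 2: The measurements.** Given the curves and $\hat\mu$, the two factors of

$$Z_{ijk}=(V_i(T_{ij})+\varepsilon_{ij})(V_i(T_{ik})+\varepsilon_{ik})$$

are independent, and the errors are centered. For nonrandom $f$, it follows that

$$S(f)=P_n(Rf-\mathbb E_*(Rf)),\qquad Q(f)=P_n(f-\mathbb E_*f).$$

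It also follows that

$$v:=\mathbb E_*P_nR^2\le\frac2n\sum_i(\|V_i\|^2+\sigma_0^2)^2+2\|C_0\|^2=O_p(1),$$

where the last step uses Proposition 1 and (3.4). Since $|e_\nu|=1$, Lemma 1 applied to each term of $A^2$ and $B^2$ gives

$$\mathbb E_*A^2\le4vD/N,\qquad \mathbb E_*B^2\le4D^2/N.$$

By the conditional Markov inequality,

$$A^2=O_p(D/N),\qquad B^2=O_p(D^2/N). \tag{S.3}$$

**Step 3: The curves.** Write $V_i=U_i+\delta$, with $U_i=X_i-\mu_0$ and $\delta=\mu_0-\hat\mu$. Then

$$\|\bar C-C_0\|\le\Big\|\frac1n\sum_i(U_i\otimes U_i-C_0)\Big\|+2\|\delta\|\,\Big\|\frac1n\sum_iU_i\Big\|+\|\delta\|^2.$$

Both averages have independent centered terms. Their mean squared norms are at most $\mathbb E\|U_1\|^4/n$ and $\mathbb E\|U_1\|^2/n$, respectively. By (3.4),

$$\|\bar C-C_0\|^2=O_p(r+n^{-1}). \tag{S.4}$$

**Step 4: The rate.** Let $\gamma=2\alpha/(2\alpha+1)$, so that $\gamma>1/2$. Since $\lambda\asymp r$, we have $J\asymp(N/\log n)^{1-\gamma}$. Lemma 2(ii) then gives

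$$\frac{D^2}N\le cN^{1-2\gamma}\log^2N\to0,\qquad \frac DN\le cr\,\frac{\log N}{\log n}.$$

If $m\le n$, the second bound gives $D/N\le cr$. If $m>n$, the first gives $D/N\le cN^{-1/2}\le c/n$. So (S.3) yields $A^2=O_p(r+n^{-1})$ and $B=o_p(1)$. Substituting these and (S.4) into (S.2), we obtain $\|h\|_\lambda^2=O_p(r+n^{-1})$, which implies (3.5). $\square$

### S3. Proof of Theorem 2

Let $L=1+(\log n)/m$, so that $r'=(L/N)^\gamma$ and $J\asymp(N/L)^{1-\gamma}$. Steps 1–3 apply with $r'$ in place of $r$, and again $D^2/N\to0$. It remains to show that $A^2=O_p(r')$.

For $g=Re_{(a,b)}$, define

$$g'_{ijk}=\mathbb E_*(g_{ijk}\mid\xi_{ij}),\qquad g''_{ijk}=\mathbb E_*(g_{ijk}\mid\xi_{ik}),\qquad g^\circ=g-g'-g''+\mathbb E_*g.$$

Then

$$S(e_{(a,b)})=P_n(g'-\mathbb E_*g')+P_n(g''-\mathbb E_*g'')+P_ng^\circ.$$

The entry $g^\circ_{ijk}$ has conditional mean zero given either $\xi_{ij}$ or $\xi_{ik}$. It is therefore orthogonal under $\mathbb E_*$ to every entry of $g^\circ$ other than itself and $g^\circ_{ikj}$. Since $\mathbb E_*|g^\circ_{ijk}|^2\le\mathbb E_*R_{ijk}^2$, we get

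$$\mathbb E_*|P_ng^\circ|^2\le\frac{2v}{N(m-1)}.$$

Next let $\phi(t)=\mathbb E_*(R_{ijk}\mid\xi_{ij},T_{ik}=t)$. Then $|g'_{ijk}|=|\int_0^1\phi(t)p(t)e^{\mathrm i\pi bt}dt|$, which does not depend on $a$. Parseval's identity and Jensen's inequality give

$$\sum_b\mathbb E_*|g'_{ijk}|^2=2\,\mathbb E_*\int_0^1\phi^2p^2\le2p_1\mathbb E_*R_{ijk}^2.$$

By Lemma 1 and the bound $\sum_aw_{(a,b)}^{-1}\le cJ$, the terms involving $g'$ contribute at most $cvJ/N$ to $\mathbb E_*A^2$. The same holds for $g''$ by symmetry. Finally, $D\le cJ\log N$ and $(\log N)/m\le L$, so

$$\mathbb E_*A^2\le\frac{cv}N\Big(J+\frac Dm\Big)\le\frac{cvJL}N\le cvr'.$$

Markov's inequality completes the proof. $\square$

## References

T. Tony Cai and Ming Yuan. Nonparametric covariance function estimation for functional and longitudinal data. Technical report, 2010.

T. Tony Cai, Yicheng Li, and Ming Yuan. Minimax and adaptive covariance function estimation in functional data analysis. *Statistica Sinica* preprint, 2026.

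Alessia Caponera, Julien Fageot, Matthieu Simeoni, and Victor M. Panaretos. Functional estimation of anisotropic covariance and autocovariance operators on the sphere. *Electronic Journal of Statistics*, 16(2), 2022. arXiv:2112.12694.

Dennis D. Cox and Finbarr O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *The Annals of Statistics*, 18(4):1676–1695, 1990.

Chong Gu. *Smoothing Spline ANOVA Models*. Springer, New York, 2002.

Naveen Gupta and Bharath K. Sriperumbudur. Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311, 2026.

Peter Hall, Hans-Georg Müller, and Jane-Ling Wang. Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34(3):1493–1517, 2006.

Magnus R. Hestenes. Extension of the range of a differentiable function. *Duke Mathematical Journal*, 8:183–192, 1941.

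Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

Yi Lin. Tensor product space ANOVA models. *The Annals of Statistics*, 28(3):734–755, 2000.

James O. Ramsay and Bernard W. Silverman. *Functional Data Analysis*. Springer, 2nd edition, 2005.

Yoshikazu Terada and Atsutomo Yara. A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302, 2026.

Jiayi Wang, Raymond K. W. Wong, and Xiaoke Zhang. Low-rank covariance function estimation for multidimensional functional data. *Journal of the American Statistical Association*, 117(538):809–822, 2022.

Shunxing Yan and Fang Yao. Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026.

Xiaoke Zhang and Jane-Ling Wang. From sparse to dense functional data and beyond. *The Annals of Statistics*, 44(5):2281–2321, 2016.
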